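# An Elementary Analysis of the Consensus Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Topchy, Law, Jain and Fred showed that, for independent draws from a distribution on the partitions of a finite data set with a unique mean partition, the consensus misses that mean with exponentially small probability. Their proof invokes Cramér's large deviation theorem. We give a proof whose only tools are the inequality of arithmetic and geometric means and the identity (1+x)(1−x) = 1−x². It yields an explicit bound for every ensemble size, and it also covers plurality voting among independent, consistently labeled partitions with better-than-random accuracy and equally likely errors. A second short argument recovers the exact error exponent of the mean partition, with ties counted as errors, by comparing two slopes of a convex function. Neither argument uses a limit theorem of probability or a change of measure.

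## 1 Introduction

A cluster ensemble replaces one clustering of a data set by the consensus of many. Topchy, Law, Jain and Fred [14] justified this practice for two consensus functions, plurality voting and the mean partition. Their main result (Theorem 3.1 and Section 3.3 of [14]) concerns independent, identically distributed partitions with a unique mean. It states that the probability of a wrong consensus decays exponentially in the ensemble size. Their derivation also identifies the exponent. Later work treats soft partitions and non-unique means [7], a jury theorem for concentrated ensembles [8], and means in general metric spaces [4].

The proof in [14] rests on Cramér's theorem [3]. The shortest alternative we know has two parts. The upper bound follows from Chernoff's method [2] and a union bound, as in the analysis of finite stochastic programs by Kleywegt, Shapiro and Homem-de-Mello [10]. This needs an analytic fact about an exponential moment: either the sign of a derivative, which gives no explicit rate, or an estimate such as Hoeffding's [5]. Other proofs of such tail bounds appear in [11, 12]. The harder part is to show that the exponent is exact. The standard proofs change the measure and apply a limit theorem, or count empirical distributions [3]. The short proof of Cerf and Petit [1], which covers all real distributions, uses subadditivity and convex duality.

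We simplify both parts. To prove exponential decay, we pair the product ∏(1+tZᵢ), whose expectation is known exactly, with the conjugate product ∏(1−tZᵢ). No calculus is needed, and this step alone proves the theorem as stated in [14]. Chernoff's argument is also only a few lines long, so the gain here is in the tools required rather than in length. To prove exactness, we restrict the moment generating function to the error event and use its log-convexity once. This replaces both the change of measure and the limit theorem.

Both arguments have precedents. Products of linear factors come from Kelly's betting scheme [9] and underlie the proofs of Impagliazzo and Kabanets [6] and Mulzer and Shenkman [13]. Those proofs compare each factor with an exponential, a step that the conjugate product removes. Our lower bound is of Paley–Zygmund type. The closest result we know is the reverse Chernoff bound of Zhang and Zhou [15, Lemma 1], which also evaluates a moment generating function at three points. The one-line upper bound (7) is Chernoff's. We have not seen the two arguments in the form given here, but the facts about sums that they prove are classical.

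Our notation follows [14]. The data set has n objects, and 𝒫 is the set of its m ≥ 2 partitions into k clusters. The true partition is C, and the ensemble is (C₁, …, Cₛ). We write E[X; A] for the expectation of X times the indicator of the event A, and we set log 0 = −∞.

## 2 Consensus by plurality voting

Section 2.1 proves the inequality used for both consensus functions. Section 2.2 applies it to voting, and Section 2.3 explains the assumption on labels.

### 2.1 A product inequality

Let Z₁, …, Zₛ be independent random variables in [−1, 1] with common mean −δ < 0, and let A be the event Z₁ + … + Zₛ ≥ 0. Put t = δ/2. Since t ≤ 1/2, all the numbers 1 ± tZᵢ are positive.

On A, the numbers 1 − tZᵢ have average at most 1. By the inequality of arithmetic and geometric means, their product is at most 1. Hence, on A,

$$\prod_{i=1}^s(1+tZ_i)\;\ge\;\prod_{i=1}^s(1+tZ_i)(1-tZ_i)\;\ge\;(1-t^2)^s. \tag{1}$$

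The product on the left is always positive, and its factors are independent with mean 1 − 2t². Taking expectations gives

$$(1-t^2)^s\,\Pr(A)\;\le\;(1-2t^2)^s\;\le\;(1-t^2)^{2s}. \tag{2}$$

Dividing by (1−t²)ˢ proves the following.

**Lemma 2.1.** *If Z₁, …, Zₛ are independent, lie in [−1, 1], and have mean −δ < 0, then*

$$\Pr(Z_1+\dots+Z_s\ge0)\le(1-\delta^2/4)^s.$$

### 2.2 Accuracy of the vote

We use the model of [14, Section 2.3]. The partitions are consistently labeled and independent of one another. Each gives an object its true label with probability h > 1/k, and each other label with probability g = (1−h)/(k−1) < h.

Fix an object and a wrong label. Let Zᵢ be 1 if Cᵢ gives the object that label, −1 if it gives the true label, and 0 otherwise. Then E[Zᵢ] = −(h−g), and the wrong label ties or beats the true one exactly when ∑Zᵢ ≥ 0. Applying Lemma 2.1 to each of the n(k−1) choices of object and wrong label proves the next result.

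**Theorem 2.2.** *In this model, plurality voting labels all objects correctly with probability at least*

$$1-n(k-1)\left(1-(h-g)^2/4\right)^s.$$

In particular, this gives the limits in Equations (2) and (6) of [14].

### 2.3 The role of re-labeling

Theorem 2.2 concerns the votes after alignment. Section 2.4 of [14] estimates the effect of alignment under an independence approximation, which we neither use nor justify. Better-than-random labels *before* alignment do not suffice when the reference is a member of the ensemble.

For example, take k = 2 and C = (1,1,2), and flip each label independently with probability 1/3. Up to exchanging the labels there are four outcomes. The outcome C has probability 1/3, and each of the others has probability 2/9. After alignment with a reference R, these outcomes become R and the three labelings that differ from R at one object. Each vote on an object therefore disagrees with R with probability at most 1/3. By Lemma 2.1, applied conditionally on R, the vote returns R with probability tending to 1. Its probability of returning C thus tends to 1/3.

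## 3 Consensus as a mean of partitions

We now turn to the main theorem, first for one competitor of C and then for all of them.

### 3.1 Definitions

As in [14], let d be a symmetric, non-negative function on 𝒫 × 𝒫 that vanishes exactly on the diagonal. The triangle inequality is not assumed. The partitions Cᵢ are independent with common distribution μ on 𝒫, and C is assumed to be the unique minimizer of P ↦ E[d(P, C₁)]. The consensus Ĉ is a minimizer of P ↦ ∑ᵢ d(P, Cᵢ), with ties broken by any rule. These assumptions hold throughout Section 3.

For a competitor β ≠ C, define

$$Z_i^\beta=d(C,C_i)-d(\beta,C_i),\qquad S_\beta=\sum_{i=1}^s Z_i^\beta,$$

$$u_\beta=E[Z_1^\beta],\qquad b_\beta=\max_{P\in\mathcal P}|d(C,P)-d(\beta,P)|.$$

Uniqueness of C gives $u_\beta<0$, and hence $b_\beta>0$. By the definition of Ĉ,

$$\hat C=\beta\ \Longrightarrow\ S_\beta\ge0,\qquad\quad S_\beta>0\ \Longrightarrow\ \hat C\ne C. \tag{3}$$

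### 3.2 Analysis of a single competitor

The variables $Z_i^\beta/b_\beta$ are independent, lie in [−1, 1], and have mean $u_\beta/b_\beta<0$. Lemma 2.1 and (3) therefore give Theorem 3.1 of [14], with an explicit constant.

**Theorem 3.1.** *For every β ≠ C and every s ≥ 1,*

$$\Pr(\hat C=\beta)\;\le\;\Pr(S_\beta\ge0)\;\le\;\left(1-\frac{u_\beta^2}{4b_\beta^2}\right)^s. \tag{4}$$

This constant is not optimal, and we next find the best one for the event $S_\beta\ge0$. Drop β from the notation for Z and S, and put

$$M(\lambda)=E[\exp(\lambda Z_1)],\qquad \Gamma(\lambda)=\log M(\lambda),\qquad e(\beta)=-\inf_{\lambda\in\mathbb R}\Gamma(\lambda). \tag{5}$$

Thus e(β) is the constant Γ*(0) of [14]. We shall prove Equation (16) of that paper, namely

$$\lim_{s\to\infty}\frac1s\log\Pr(S\ge0)=-e(\beta). \tag{6}$$

If Z₁ ≤ 0 almost surely, then inf M = Pr(Z₁ = 0) < 1. In this case Pr(S ≥ 0) = Pr(Z₁ = 0)ˢ = exp(−s e(β)), and (6) holds.

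Suppose now that Pr(Z₁ > 0) > 0. The function M is a strictly convex finite sum of exponentials, with M(0) = 1, M′(0) < 0, and M(λ) → ∞ as λ → ∞. It therefore has a unique minimizer τ > 0, at which Γ′(τ) = 0 and Γ(τ) = −e(β) < 0. By independence,

$$\Pr(S\ge0)\le E[\exp(\tau S)]=M(\tau)^s=\exp(-s\,e(\beta)). \tag{7}$$

For the lower bound, consider

$$f_s(\lambda)=\frac1s\log E[\exp(\lambda S);\,S>0],\qquad\text{so that}\qquad f_s(0)=\frac1s\log\Pr(S>0).$$

This function is finite, and it is convex by Hölder's inequality. Let λ > τ. On the event S ≤ 0 we have exp(λS) ≤ exp(τS), so

$$M(\lambda)^s-M(\tau)^s\;\le\;E[\exp(\lambda S);\,S>0]\;\le\;M(\lambda)^s. \tag{8}$$

Since M(λ) > M(τ), it follows that fₛ(λ) → Γ(λ) for every λ > τ.

For ε > 0, the slope of fₛ over [0, τ+ε] is at most its slope over [τ+ε, τ+2ε]. That is,

$$f_s(0)\;\ge\;f_s(\tau+\varepsilon)-(\tau+\varepsilon)\,\frac{f_s(\tau+2\varepsilon)-f_s(\tau+\varepsilon)}{\varepsilon}. \tag{9}$$

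Letting s → ∞ and then ε → 0 gives

$$\liminf_{s\to\infty}f_s(0)\;\ge\;\Gamma(\tau)-\tau\,\Gamma'(\tau)=-e(\beta).$$

Together with (7), this proves the following theorem.

**Theorem 3.2.** *For every β ≠ C we have 0 < e(β) ≤ ∞, the bound $\Pr(S_\beta\ge0)\le\exp(-s\,e(\beta))$ holds for all s, and the limit (6) holds. If $\Pr(Z_1^\beta>0)>0$, then (6) also holds for the event $S_\beta>0$.*

The last condition follows from the assumption μ(β) > 0 made in [14], because C₁ = β gives $Z_1^\beta=d(C,\beta)>0$.

The lower bound has a simple geometric reading. To the right of τ, the graph of fₛ approaches that of Γ, whose tangent at τ is horizontal. Convexity then prevents fₛ(0) from lying below that tangent in the limit.

### 3.3 Analysis of all competitors

Let $e_*=\min_{\beta\ne C}e(\beta)>0$, and let $\beta_*$ attain this minimum. Let Fₛ be the event that C is not the unique mean of the ensemble. This is the error event of [14, Section 3.3], where ties count as errors. It is the union of the events $S_\beta\ge0$, so

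$$\Pr(S_{\beta_*}\ge0)\;\le\;\Pr(F_s)\;\le\;\sum_{\beta\ne C}\Pr(S_\beta\ge0).$$

By (3) we also have

$$\Pr(S_{\beta_*}>0)\;\le\;\Pr(\hat C\ne C)\;\le\;\Pr(F_s).$$

Substituting Theorems 3.1 and 3.2 into these inequalities gives the general result.

**Theorem 3.3.** *Let $\delta=\min_{\beta\ne C}|u_\beta|/b_\beta>0$. For every s ≥ 1,*

$$\Pr(\hat C\ne C)\;\le\;\Pr(F_s)\;\le\;(m-1)\min\left\{(1-\delta^2/4)^s,\ \exp(-s\,e_*)\right\}.$$

*Moreover, $s^{-1}\log\Pr(F_s)\to-e_*$. If $\mu(\beta_*)>0$, then also $s^{-1}\log\Pr(\hat C\ne C)\to-e_*$, under every rule for breaking ties.*

Topchy et al. also describe the exponent through the multidimensional Cramér theorem. Let Λ be the logarithmic moment generating function of the vector $(Z_1^\beta)_{\beta\ne C}$, and let $\Lambda^*(x)=\sup_\lambda(\langle\lambda,x\rangle-\Lambda(\lambda))$. Read as a statement about $s^{-1}\log\Pr(F_s)$, their Equation (19) gives the exponent as the infimum of $\Lambda^*$ over vectors with some non-negative coordinate.

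Under their assumption $\mu(\beta_*)>0$, this infimum equals $e_*$. Indeed, if $x_\beta\ge0$, restricting λ to the non-negative β-axis gives $\Lambda^*(x)\ge e(\beta)\ge e_*$. Conversely, let τ be the minimizer from Section 3.2 for $\beta_*$. Let λ₀ have $\beta_*$-coordinate τ and all other coordinates zero, and put x = ∇Λ(λ₀). Then $x_{\beta_*}=\Gamma'(\tau)=0$. The concave function ⟨λ, x⟩ − Λ(λ) is stationary at λ₀, so $\Lambda^*(x)=-\Gamma(\tau)=e_*$. Theorem 3.3 thus contains this form of the result as well.

## 4 Conclusion

For independent, identically distributed partitions with a unique mean, exponential convergence of the consensus follows from the two algebraic inequalities (1) and (2). The same inequalities handle plurality voting in the model of Section 2.2. The exact error exponent for the mean partition requires only Chernoff's bound, the truncation (8), and the comparison of slopes (9). The main theorem of [14], including its exponent, therefore has a short proof that does not appeal to Cramér's theorem.
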